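\documentclass[11pt,oneside,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\diam}{diam}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vb}{\overline{\mathcal{V}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Ort}{\mathcal{O}}
\newcommand{\Alg}{\mathcal{H}}

\title{A Power-Series Proof for the Sieve M-Estimator\\ of Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
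\citet{Tabri} proposes a sieve estimator of the dual value of entropic optimal transport and states three guarantees for it: almost sure consistency, a finite-sample error bound, and upper and lower bounds by suprema of Gaussian processes. I derive all three from one elementary inequality, obtained by expanding the exponential and observing that orthants are closed under intersection. The constants are the original ones, and no condition on the growth of the sieve is needed. The original statement cannot be proved verbatim, because it is false. Its covariance kernel must be centered, and its bound on the dual variable can exclude every dual solution, even for quadratic cost and uniform marginals. With the centered kernel, the proof covers every transport problem for which the statement is true, and for the others it gives the same guarantees about the estimator's actual limit. A logarithmically growing bound restores consistency for all continuous costs.
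\end{abstract}

\section{Introduction}

Optimal transport compares probability measures $P_X$ on $\X\subset\mathbb{R}^{d_x}$ and $P_Y$ on $\Y\subset\mathbb{R}^{d_y}$ by minimizing an expected cost over the set $\Pi(P_X,P_Y)$ of their couplings. Since \citet{Cuturi}, it has been common to add a relative entropy penalty with a parameter $\gamma>0$. The result is the entropic optimal transport (EOT) problem
\begin{equation}\label{eq:EOT}
\inf_{P\in\Pi(P_X,P_Y)}\int c\,dP+\gamma^{-1}H(P\mid P_X\otimes P_Y).
\end{equation}

Much of the statistical work on \eqref{eq:EOT} substitutes empirical measures for the marginals (e.g., \citealp{Genevay,MenaWeed}). \citet{Tabri} keeps the true marginals and works under the following conditions.

\begin{assumption}\label{ass}
The sets $\X$ and $\Y$ are compact, and the cost $c:\X\times\Y\to[0,\infty)$ is continuous.
\end{assumption}

\noindent He views \eqref{eq:EOT} as the information projection (\citealp{Csiszar}) onto $\Pi(P_X,P_Y)$ of the probability measure
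\[
dR_\gamma=a_\gamma^{-1}e^{-\gamma c}\,d(P_X\otimes P_Y),
\]
where $a_\gamma$ is the normalizing constant. The dual variable is a measure on a class of moment functions. His estimator restricts this measure to a finite support, caps its total mass, and minimizes the average of the dual objective over a sample from $R_\gamma$. His Theorem~1 states three guarantees for the estimator. The proof, which is the only one I know of, uses Rademacher complexities and the contraction principle for the first two. For the third it uses Vapnik--Chervonenkis (VC) theory and the coupling of \citet{CCK}.

The proof given here consists of three observations:
\begin{enumerate}[(a)]
\item the dual objective is a power series in the moment functions;
\item there are at most $n^k$ products of $k$ out of $n$ moment functions, so Hoeffding's lemma controls each term of the series; and
\item each such product is a combination of at most $2^k$ orthant indicators, so the asymptotic statements reduce to statements about the ordinary empirical distribution function.
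\end{enumerate}
Step (c) is an inequality of Koksma--Hlawka type. Section~\ref{sec:other} describes its antecedents.

\subsection{Summary of Contributions}

\noindent 1. Theorem~\ref{thm} proves the three guarantees under Assumption~\ref{ass} for an arbitrary cap, with the dual problem under that cap as the target. The proof takes about a page and uses no result of \citet{Tabri}. It yields his constants and dispenses with his growth condition on the sieve.

\smallskip
\noindent 2. Tabri's target is the dual problem without a cap. Corollary~\ref{cor} shows that his conclusions hold if some dual solution respects the cap, and that all three parts fail otherwise. His Propositions~2.1 and~2.2 assert that such a solution always exists, and Proposition~\ref{prop:counter} below shows that this is wrong. His covariance kernel also needs a centering term (Section~\ref{sec:part3}). In these two respects I depart from the printed statement, and both departures are forced.

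\smallskip
\noindent 3. I give two repairs. A slowly growing cap gives consistency for the uncapped problem under Assumption~\ref{ass} alone. For Lipschitz costs on the line, an explicit fixed cap gives all three guarantees.

\subsection{Organization of the paper}

Section~\ref{sec:dual} defines the dual problem and bounds the sieve's bias. Section~\ref{sec:est} contains the power-series inequality, the main theorem, and the counterexample. Section~\ref{sec:disc} compares the argument with earlier work and presents the repairs. All proofs are in the Appendix, and the main theorem needs only Appendices~\ref{app:approx}--\ref{app:thm}.

\section{The Moment Inequality Dual Problem and Its Approximation}\label{sec:dual}

Assumption~\ref{ass} is in force throughout. Put $\Omega=\X\times\Y\subset\mathbb{R}^d$ with $d=d_x+d_y$, and abbreviate $R_\gamma$ to $R$. I write $Qf$ for $\int f\,dQ$, $\|\cdot\|_1$ for the norm of $L_1(R)$, and $\preceq$ for the coordinatewise order. Let $F_X$ and $F_Y$ be the distribution functions of the marginals. The moment functions are
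\[
g_{x'}(x,y)=F_X(x')-1[x\preceq x'],\qquad g_{y'}(x,y)=F_Y(y')-1[y\preceq y'],
\]
and $\V=\{\pm g_{x'}:x'\in\X\}\cup\{\pm g_{y'}:y'\in\Y\}$. Let $\Ort$ be the class of \emph{orthants} $\{\omega\in\Omega:\omega\preceq t\}$, $t\in\mathbb{R}^d$. It is closed under finite intersections. Since $\Omega$ is bounded, $\Omega\in\Ort$ and every $v\in\V$ has the form
\begin{equation}\label{eq:form}
v=\pm(p-1_A),\qquad p\in[0,1],\quad A\in\Ort.
\end{equation}

Let $\Vb$ be the closure of $\V$ in $L_1(R)$. Let $\Upsilon$ be the set of finite nonnegative Borel measures on $\Vb$, with the weak-star topology of $C(\Vb)^*$. For $\xi\in\Upsilon$ with total mass $\|\xi\|$, define
\[
z_\xi=\int v\,d\xi(v)\in L_1(R),\qquad J(\xi)=Re^{z_\xi}.
\]
Note that $|z_\xi|\le\|\xi\|$ almost everywhere. The dual problem and its version with a cap $b\in[0,\infty)$ are
\begin{equation}\label{eq:dual}
\vartheta^*=\inf_{\xi\in\Upsilon}J(\xi)\qquad\text{and}\qquad
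\vartheta(b)=\inf_{\xi\in\Upsilon,\ \|\xi\|\le b}J(\xi),
\end{equation}
with solution sets $\Sol^*$ and $\Sol(b)$.

The sieve at level $\ell$ consists of functions $v_1,\dots,v_{n_\ell}\in\V$, depending on $\ell$, such that every element of $\V$ is within $L_1(R)$-distance $\epsilon_\ell$ of one of them. The representatives of Tabri's partitions have this property. Define
\[
\G_\ell=\Bigl\{\exp\Bigl(\sum_{i=1}^{n_\ell}\lambda_iv_i\Bigr):\lambda_i\ge0,\ \sum_i\lambda_i\le b\Bigr\},
\qquad \G_\ell^-=-\G_\ell,\qquad \vartheta_\ell=\min_{g\in\G_\ell}Rg.
\]
Tabri writes $\lambda_i=\alpha\mu_i$ and takes the cap to be
\begin{equation}\label{eq:b0}
b_0=\gamma\kappa\|c\|_\infty,\qquad \kappa=1/\max\{1-F_X(\inf\X),\,1-F_Y(\inf\Y)\},
\end{equation}
with $\kappa$ understood to be finite.

\begin{proposition}\label{prop:approx}
For every $b\ge0$:
\begin{enumerate}
\item $\Vb$ is compact, $J$ is lower semicontinuous on $\Upsilon$, and $\Sol(b)\neq\emptyset$;
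\item $0\le\vartheta_\ell-\vartheta(b)\le be^b\epsilon_\ell$ for every $\ell$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\section{Sieve M-Estimation}\label{sec:est}

Let $\hat R_\ell$ be the empirical measure of $N_\ell$ independent draws from $R$. The estimators are
\[
\hat\vartheta_\ell=\min_{g\in\G_\ell}\hat R_\ell g\qquad\text{and}\qquad\hat\xi_\ell=\sum_i\hat\lambda_i\delta_{v_i},
\]
where $\hat\lambda$ is any minimizing weight vector. An almost sure statement needs a convention on the samples at different levels. I allow either of the following:
\begin{equation}\label{eq:sampling}
\begin{gathered}
\text{the samples are initial segments of one i.i.d.\ sequence, or}\\
\textstyle\sum_\ell e^{-tN_\ell}<\infty\ \text{ for every }t>0.
\end{gathered}
\end{equation}
The second alternative permits any dependence between levels and holds whenever $N_\ell$ is strictly increasing. It is the property used in the proof of Tabri's Proposition~C.1.

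Write $v_i=\pm(p_i-1_{A_i})$ as in \eqref{eq:form}. Let $\Ort_\ell\subset\Ort$ be the finite class consisting of $\Omega$ and all intersections of the sets $A_i$. The span $\Alg_\ell$ of $\{1_A:A\in\Ort_\ell\}$ is a finite-dimensional space of functions that is closed under multiplication. The following inequality drives all three parts of the theorem.

\begin{proposition}\label{prop:series}
The class $\G_\ell$ is contained in $\Alg_\ell$. For a linear functional $L$ on $\Alg_\ell$, put
\[
M_k(L)=\max_{i_1,\dots,i_k}|L(v_{i_1}\cdots v_{i_k})|,\qquad M_0(L)=|L1|.
\]
Then
\begin{equation}\label{eq:series}
\sup_{g\in\G_\ell}|Lg|\ \le\ \sum_{k=0}^\infty\frac{b^k}{k!}M_k(L)\ \le\ e^{2b}\max_{A\in\Ort_\ell}|L1_A|.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:series}.
\end{proof}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, fix $b\ge0$, and let $\epsilon_\ell\to0$ and $N_\ell\to\infty$.
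\begin{enumerate}
\item Under \eqref{eq:sampling}, almost surely,
\begin{enumerate}[(i)]
\item $\hat\vartheta_\ell\to\vartheta(b)$, and
\item all weak-star accumulation points of $(\hat\xi_\ell)$ belong to $\Sol(b)$.
\end{enumerate}
\item For every $\ell$,
\[
E\bigl|\log\hat\vartheta_\ell-\log\vartheta(b)\bigr|\le 2be^{2b}\max\Bigl\{\sqrt{\frac{2\log n_\ell}{N_\ell}},\ \epsilon_\ell\Bigr\}.
\]
\item The sample at each level can be coupled with a centered Gaussian process $B_\ell$ on $\G_\ell\cup\G_\ell^-$, with covariance $R(gg')-Rg\,Rg'$, so that as $\ell\to\infty$,
\begin{align*}
\vartheta(b)&\ge\hat\vartheta_\ell-N_\ell^{-1/2}\sup_{g\in\G_\ell}B_\ell g-be^b\epsilon_\ell+o_P(N_\ell^{-1/2}),\\
\vartheta(b)&\le\hat\vartheta_\ell+N_\ell^{-1/2}\sup_{g\in\G_\ell^-}B_\ell g+o_P(N_\ell^{-1/2}).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

Apart from the centering of the kernel, Tabri's Theorem~1 is this statement with $b=b_0$, with $(\vartheta^*,\Sol^*)$ in place of $(\vartheta(b),\Sol(b))$, and with the extra hypothesis $N_\ell^{-1}\log n_\ell\to0$. His Part~2 is divided through by $\gamma$, and his $B^l_\ell$ and $B^u_\ell$ correspond to the restrictions of $B_\ell$ to $\G_\ell$ and $\G_\ell^-$. Whether the replacement is valid depends only on the condition
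\begin{equation}\label{eq:mass}
\Sol^*\text{ contains a measure of mass at most }b.
\end{equation}

\begin{corollary}\label{cor}
Replace $(\vartheta(b),\Sol(b))$ by $(\vartheta^*,\Sol^*)$ in Theorem~\ref{thm}.
\begin{enumerate}
\item If \eqref{eq:mass} holds, every resulting statement is true.
\item If \eqref{eq:mass} fails, \eqref{eq:sampling} holds, and $N_\ell^{-1}\log n_\ell\to0$, then each of the resulting Parts 1(i), 1(ii), 2, and 3 is false.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

According to Tabri's Propositions~2.1 and~2.2, Assumption~\ref{ass} implies \eqref{eq:mass} with $b=b_0$. It does not.

\begin{proposition}\label{prop:counter}
Let $P_X$ be uniform on $\X=[-8,8]$, let $P_Y$ be uniform on $\Y=[-1,1]$, and let $\gamma>0$.
\begin{enumerate}
\item If $c(x,y)=(x-y)^2$, then $b_0=81\gamma$, but every $\xi\in\Sol^*$ has $\|\xi\|\ge96\gamma$.
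\item If $c(x,y)=h(x)$, where $h\ge0$ is continuous and of unbounded variation, then $\Sol^*=\emptyset$. Hence \eqref{eq:mass} fails for every $b$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

\noindent The reason is that $\gamma\|c\|_\infty$ controls the supremum of a dual potential, whereas the mass of $\xi$ must be at least the potential's variation. The proof of Tabri's Proposition~2.2 takes the supremum of a mixture of the functions $\pm g_{x'}$ to be at least $1-F_X(\inf\X)$. Steps of opposite sign cancel, so this supremum can be arbitrarily small.

\section{Discussion}\label{sec:disc}

\subsection{Other Approaches}\label{sec:other}

The estimator and the form of the three conclusions are due to \citet{Tabri}. The bias bound in Proposition~\ref{prop:approx} is his discretization argument, applied to the capped problem. Comparing two minima through a uniform deviation is standard in M-estimation. The simplification lies in how that deviation is handled, as the table shows.

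\begin{center}
\small
\begin{tabular}{l p{6.6cm} p{6.4cm}}
\hline
Part & \citet{Tabri} & This paper\\
\hline
1 & A uniform strong law for changing classes, from Rademacher bounds and concentration & \eqref{eq:series} and the Glivenko--Cantelli bound for distribution functions\\[2pt]
2 & Symmetrization, contraction, Massart's lemma, and an entropy bound on $\vartheta^*$ & \eqref{eq:series} and Hoeffding's lemma\\[2pt]
3 & VC dimension and covering numbers of $\G_\ell$, and a coupling for classes of growing complexity & \eqref{eq:series} and Donsker's theorem for distribution functions\\
\hline
\end{tabular}
\end{center}

The outer inequality in \eqref{eq:series} combines two known principles. One is the Koksma--Hlawka inequality, which bounds an integration error by a discrepancy over orthants times the Hardy--Krause variation of the integrand (see \citealp{AD} for general measures). \citet{RWZ} and \citet{Kroll} use this principle to pass from limit theorems for distribution functions to limit theorems for functions of bounded variation, and Kroll formulates it for linear operators. The other principle is that functions of bounded Hardy--Krause variation form a Banach algebra (\citealp{BT,Chistyakov}). On a sieve both principles reduce to finite-dimensional algebra, so none of these results has to be invoked. Expanding a function of a linear predictor into monomials is also a familiar device in learning theory (e.g., \citealp{SSS}).

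One could also reach the asymptotic statements through the permanence of the Donsker property under convex hulls and Lipschitz maps (\citealp{VW}, Section~2.10). Proposition~\ref{prop:series} replaces both of those theorems by a few lines, and it also gives the constant in Part~2.

Like Tabri's theorem, the results here concern the dual problem \eqref{eq:dual}. I neither use nor prove a duality relation between $\vartheta^*$ and \eqref{eq:EOT}.

\subsection{Part 1 of Theorem~\ref{thm}}

The factor $e^{2b}$ in \eqref{eq:series} is explicit and free of $n_\ell$, so the cap may grow with the sample. This recovers the consistency that Tabri states, for every continuous cost.

\begin{proposition}\label{prop:grow}
Let $\epsilon_\ell\to0$, let $N_\ell$ be strictly increasing, and use the cap $b_\ell=\frac15\log N_\ell$ at level $\ell$. Then, almost surely, $\hat\vartheta_\ell\to\vartheta^*$ and all weak-star accumulation points of $(\hat\xi_\ell)$ belong to $\Sol^*$.
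\end{proposition}
\begin{proof}
See Appendix~\ref{app:grow}.
\end{proof}

\noindent By the second example in Proposition~\ref{prop:counter}, there may be no accumulation point.

\subsection{Part 2 of Theorem~\ref{thm}}

A rate of convergence to $\vartheta^*$ follows from any cap that satisfies \eqref{eq:mass}. On the line such a cap is easy to find.

\begin{proposition}\label{prop:lip}
If $d_x=d_y=1$ and $c$ is $K$-Lipschitz in each variable, then \eqref{eq:mass} holds for every $b\ge\gamma K(\diam\X+\diam\Y)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

\noindent Adding a constant to $c$ increases $b_0$ without changing $R$ or $K$. Thus both cases of Corollary~\ref{cor} occur for Tabri's own cap.

Under Assumption~\ref{ass} alone, no choice of cap bounds the bias by $\epsilon_\ell$ times a function of $(\gamma,\kappa,\|c\|_\infty)$. To see this, take $P_X$ uniform on $[0,1]$, $\Y=\{0\}$, and $c(x,0)=h(x)=\sin^2(\pi mx)$ with $m\in\mathbb{N}$, so that $\kappa=\|c\|_\infty=1$. The functions $\pm g_{j/m}$, $0\le j\le m$, form a sieve with $\epsilon_\ell=2/m$. Each has $R$-mean zero by periodicity, so $\vartheta_\ell=1$ for every cap, by Jensen's inequality. On the other hand, $\gamma(h-\frac12)=\int_0^1\gamma h'(t)g_t\,dt$ is of the form $z_\xi$. Therefore $\vartheta^*\le e^{-\gamma/2}/a_\gamma<1$, and this bound does not depend on $m$.

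\subsection{Part 3 of Theorem~\ref{thm}}\label{sec:part3}

Tabri gives the covariance kernel as $R(gg')$. This is the formula in Section~2 of \citet{CCK}, where the functions are assumed to have mean zero. The elements of $\G_\ell$ are positive, and the statement is false with that kernel even when \eqref{eq:mass} holds. For example, $c\equiv0$ gives $b_0=0$, $\G_\ell=\{1\}$, and $\hat\vartheta_\ell=\vartheta^*=1$. The first inequality would then say that a standard normal variable is at least $o_P(1)$.

The coupling error in Tabri's proof contains a term of order $(n_\ell\log N_\ell)^{2/3}N_\ell^{-1/6}$. It vanishes only if $(n_\ell\log N_\ell)^4=o(N_\ell)$, which is much stronger than his stated growth condition. In \eqref{eq:coupling} below, the coupling error is bounded independently of the sieve.

\begin{thebibliography}{99}

\bibitem[Aistleitner and Dick(2015)]{AD}
Aistleitner, C. and J. Dick (2015). Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arithmetica} 167, 143--171.

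\bibitem[Bl\"umlinger and Tichy(1989)]{BT}
Bl\"umlinger, M. and R. F. Tichy (1989). Topological algebras of functions of bounded variation I. \emph{Manuscripta Mathematica} 65, 245--255.

\bibitem[Chernozhukov et~al.(2014)]{CCK}
Chernozhukov, V., D. Chetverikov, and K. Kato (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics} 42, 1564--1597.

\bibitem[Chistyakov(2005)]{Chistyakov}
Chistyakov, V. V. (2005). A Banach algebra of functions of several variables of finite total variation and Lipschitzian superposition operators. I. \emph{Nonlinear Analysis} 62, 559--578.

\bibitem[Csisz\'ar(1975)]{Csiszar}
Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability} 3, 146--158.

\bibitem[Cuturi(2013)]{Cuturi}
Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. In \emph{Advances in Neural Information Processing Systems} 26.

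\bibitem[Dudley and Philipp(1983)]{DP}
Dudley, R. M. and W. Philipp (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 62, 509--552.

\bibitem[Genevay et~al.(2019)]{Genevay}
Genevay, A., L. Chizat, F. Bach, M. Cuturi, and G. Peyr\'e (2019). Sample complexity of Sinkhorn divergences. In \emph{Proceedings of AISTATS 2019}.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Kiefer(1961)]{Kiefer}
Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific Journal of Mathematics} 11, 649--660.

\bibitem[Kroll(2026)]{Kroll}
Kroll, M. (2026). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547, version of July 2026.

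\bibitem[Mena and Niles-Weed(2019)]{MenaWeed}
Mena, G. and J. Niles-Weed (2019). Statistical bounds for entropic optimal transport: Sample complexity and the central limit theorem. In \emph{Advances in Neural Information Processing Systems} 32.

\bibitem[Nutz(2022)]{Nutz}
Nutz, M. (2022). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.

\bibitem[Philipp and Pinzur(1980)]{PP}
Philipp, W. and L. Pinzur (1980). Almost sure approximation theorems for the multivariate empirical process. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 54, 1--13.

\bibitem[Radulovi\'c et~al.(2017)]{RWZ}
Radulovi\'c, D., M. Wegkamp, and Y. Zhao (2017). Weak convergence of empirical copula processes indexed by functions. \emph{Bernoulli} 23, 3346--3384.

\bibitem[Shalev-Shwartz et~al.(2011)]{SSS}
Shalev-Shwartz, S., O. Shamir, and K. Sridharan (2011). Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing} 40, 1623--1646.

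\bibitem[Tabri(2025)]{Tabri}
Tabri, R. V. (2025). A sieve M-estimator for entropic optimal transport. arXiv:2512.21981.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\appendix
\section{Proofs of Results}

Theorem~\ref{thm} rests on three classical facts. They hold for an arbitrary law $R$ on $\Omega\subset\mathbb{R}^d$, with $R_N$ the empirical measure of $N$ independent draws.

\begin{itemize}
\item[(H)] \emph{Hoeffding's maximal inequality.} If each of $f_1,\dots,f_m$ takes values in an interval of length $r$, then
\[
E\max_{j\le m}|(R_N-R)f_j|\le r\sqrt{\log(2m)/(2N)}.
\]
Indeed, $Ee^{\pm s(R_N-R)f_j}\le e^{s^2r^2/(8N)}$ for $s>0$ (\citealp{Hoeffding}). By Jensen's inequality the left side is at most $s^{-1}\log(2m)+sr^2/(8N)$, and one minimizes over $s$.

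\item[(G)] \emph{The Glivenko--Cantelli bound} (\citealp{Kiefer}). There is a constant $C_d$ such that, for all $N$ and $t>0$,
\[
\Pr\Bigl(\sup_{A\in\Ort}|R_N(A)-R(A)|>t\Bigr)\le C_de^{-Nt^2}.
\]

\item[(D)] \emph{Donsker's theorem for distribution functions}, in coupling form (\citealp{PP,DP}; no rate is needed). The sample of size $N$ can be coupled with a centered Gaussian process $W_N$ on $\Ort$, with covariance $R(A\cap A')-R(A)R(A')$, so that
\[
\sup_{A\in\Ort}\bigl|\sqrt N\,(R_N(A)-R(A))-W_N(A)\bigr|\to0\quad\text{in probability}.
\]
\end{itemize}

\subsection{Proposition~\ref{prop:approx}}\label{app:approx}
\begin{proof}
{\bf Part 1.} Let $\Phi_j$ be the distribution function of the $j$th coordinate under $R$. Label a function \eqref{eq:form} whose orthant has corner $t$ by $(p,\Phi_1(t_1),\dots,\Phi_d(t_d))\in[0,1]^{d+1}$. The $L_1(R)$-distance between two such functions with the same sign is at most the $\ell_1$-distance between their labels. Hence $\V$ is totally bounded and $\Vb$ is compact.

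The inequality $e^{z'}\ge e^z+e^z(z'-z)$ gives, for $\xi,\xi'\in\Upsilon$,
\begin{equation}\label{eq:tangent}
J(\xi')\ge J(\xi)+\int R(e^{z_\xi}v)\,d(\xi'-\xi)(v).
\end{equation}
The integrand is continuous in $v$ because $e^{z_\xi}$ is bounded. So the right side tends to $J(\xi)$ as $\xi'\to\xi$, and $J$ is lower semicontinuous. It therefore attains its minimum on the weak-star compact set $\{\xi\in\Upsilon:\|\xi\|\le b\}$.

{\bf Part 2.} The lower bound holds because each $\sum_i\lambda_i\delta_{v_i}$ is feasible for $\vartheta(b)$. For the upper bound, let $\|\xi\|\le b$, and move the mass at each $v\in\Vb$ to the first $v_i$ with $\|v-v_i\|_1\le\epsilon_\ell$. The resulting weights satisfy $\sum_i\lambda_i\le b$ and $\|z_\xi-\sum_i\lambda_iv_i\|_1\le b\epsilon_\ell$. The exponential is $e^b$-Lipschitz on $[-b,b]$, so $\vartheta_\ell\le J(\xi)+be^b\epsilon_\ell$. Take the infimum over $\xi$.
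\end{proof}

\subsection{Proposition~\ref{prop:series}}\label{app:series}
\begin{proof}
The series
\[
\exp\Bigl(\sum_i\lambda_iv_i\Bigr)=\sum_{k=0}^\infty\frac1{k!}\sum_{i_1,\dots,i_k}\lambda_{i_1}\cdots\lambda_{i_k}\,v_{i_1}\cdots v_{i_k}
\]
converges uniformly, and its terms lie in the finite-dimensional space $\Alg_\ell$. So its sum lies in $\Alg_\ell$, and $L$ may be applied term by term. The weights $\lambda_{i_1}\cdots\lambda_{i_k}$ add up to at most $b^k$, which gives the first inequality. By \eqref{eq:form} and $1_A1_{A'}=1_{A\cap A'}$, the product $v_{i_1}\cdots v_{i_k}$ is a sum of $2^k$ terms $a1_A$ with $|a|\le1$ and $A\in\Ort_\ell$. Hence $M_k(L)\le2^k\max_{A\in\Ort_\ell}|L1_A|$, which gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}
\begin{proof}
Put $\Delta_\ell=\hat R_\ell-R$ and $U_\ell=\sup_{g\in\G_\ell}|\Delta_\ell g|$. All extrema over $\G_\ell$ below are extrema of continuous functions of $\lambda$ on a simplex, so they are attained and measurable. Evaluating each of the two objectives at the minimizer of the other gives $\inf_{\G_\ell}\Delta_\ell g\le\hat\vartheta_\ell-\vartheta_\ell\le\sup_{\G_\ell}\Delta_\ell g$. With Proposition~\ref{prop:approx}, this yields
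\begin{equation}\label{eq:sandwich}
-\sup_{g\in\G_\ell^-}\Delta_\ell g\ \le\ \hat\vartheta_\ell-\vartheta(b)\ \le\ \sup_{g\in\G_\ell}\Delta_\ell g+be^b\epsilon_\ell.
\end{equation}

{\bf Part 1.} Let $D_\ell=\sup_{A\in\Ort}|\Delta_\ell1_A|$. By (G) and the Borel--Cantelli lemma, $D_\ell\to0$ almost surely: sum over $N$ under the first alternative in \eqref{eq:sampling}, and over $\ell$ under the second. On this event $U_\ell\le e^{2b}D_\ell\to0$ by \eqref{eq:series}, and (i) follows from \eqref{eq:sandwich}.

Since $|J(\hat\xi_\ell)-\hat\vartheta_\ell|\le U_\ell$, also $J(\hat\xi_\ell)\to\vartheta(b)$. For each $\delta>0$, the sequence therefore lies eventually in $\{\xi\in\Upsilon:\|\xi\|\le b,\ J(\xi)\le\vartheta(b)+\delta\}$. This set is weak-star closed by Proposition~\ref{prop:approx}, so it contains every accumulation point. Letting $\delta\downarrow0$ proves (ii).

{\bf Part 2.} Let $\rho_\ell$ denote the maximum in the statement. We have $M_0(\Delta_\ell)=0$, and I claim that
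\[
EM_k(\Delta_\ell)\le k\rho_\ell\qquad(k\ge1).
\]
There are at most $n_\ell^k$ products of degree $k$. By \eqref{eq:form}, each takes values in an interval of length $r_k$, where $r_1=1$ and $r_k=2$ for $k\ge2$. If $n_\ell\ge2$, then $\log(2n_\ell^k)\le(k+1)\log n_\ell$, and (H) gives
\[
EM_k(\Delta_\ell)\le\frac{r_k\sqrt{k+1}}{2}\sqrt{\frac{2\log n_\ell}{N_\ell}}\le k\rho_\ell.
\]
If $n_\ell=1$, then $-v_1\in\V$ is within $\epsilon_\ell$ of $v_1$, so $EM_k(\Delta_\ell)\le2R|v_1|^k\le2\|v_1\|_1\le\epsilon_\ell$. This proves the claim.

By \eqref{eq:series}, $EU_\ell\le\rho_\ell\sum_{k\ge1}kb^k/k!=be^b\rho_\ell$. Then \eqref{eq:sandwich} gives $E|\hat\vartheta_\ell-\vartheta(b)|\le2be^b\rho_\ell$. Both $\hat\vartheta_\ell$ and $\vartheta(b)$ lie in $[e^{-b},\infty)$, where the logarithm is $e^b$-Lipschitz, and the bound follows.

{\bf Part 3.} Take $W=W_{N_\ell}$ from (D). If $\sum_{A\in\Ort_\ell}a_A1_A=0$, then $\sum_Aa_AW(A)$ has variance zero. Such relations form a finite-dimensional space, so almost surely $1_A\mapsto W(A)$ extends to a linear functional $B_\ell$ on $\Alg_\ell$. It is a centered Gaussian process, and by bilinearity its covariance is $R(gg')-Rg\,Rg'$. Apply \eqref{eq:series} to $L=\sqrt{N_\ell}\,\Delta_\ell-B_\ell$:
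\begin{equation}\label{eq:coupling}
\sup_{g\in\G_\ell\cup\G_\ell^-}\bigl|\sqrt{N_\ell}\,\Delta_\ell g-B_\ell g\bigr|
\le e^{2b}\sup_{A\in\Ort}\bigl|\sqrt{N_\ell}\,\Delta_\ell1_A-W(A)\bigr|=o_P(1).
\end{equation}
Substituting this into \eqref{eq:sandwich} gives both inequalities.
\end{proof}

\subsection{Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
If \eqref{eq:mass} holds, then $\vartheta(b)=\vartheta^*$ and $\Sol(b)\subset\Sol^*$, so Theorem~\ref{thm} gives the first assertion.

Suppose that \eqref{eq:mass} fails. Since $\vartheta(b)$ is attained, $\vartheta(b)>\vartheta^*$. Part 1(i) fails because $\hat\vartheta_\ell\to\vartheta(b)$. Part 1(ii) fails because the bounded sequence $(\hat\xi_\ell)$ has an accumulation point, whose mass is at most $b$. In Part~2, the right side tends to zero and the left side does not. Finally, \eqref{eq:coupling} and $U_\ell\to0$ show that $N_\ell^{-1/2}\sup_{\G_\ell}B_\ell g\to0$ in probability. This is a property of the law of $B_\ell$, so under any coupling the first inequality of Part~3 would imply $\vartheta^*\ge\vartheta(b)$.
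\end{proof}

\subsection{Proposition~\ref{prop:counter}}\label{app:counter}
\begin{proof}
Here $\kappa=1$. The maps $x'\mapsto g_{x'}$ and $y'\mapsto g_{y'}$ are continuous into $L_1(R)$, so $\Vb=\V$. Let $\xi\in\Sol^*$. Each element of $\V$ is a step function of one variable with at most one jump, of size one. Hence $z_\xi=\varphi(x)+\psi(y)$, where $\varphi$ and $\psi$ are bounded and the variation of $\varphi$ is at most $\|\xi\|$.

For $v\in\V$, the function $t\mapsto J(\xi+t\delta_v)$ on $[0,\infty)$ is minimal at $0$, so $R(e^{z_\xi}v)\ge0$. Since $\V=-\V$, equality holds. Taking $v=g_{x'}$ shows that the probability measure $e^{z_\xi}\,dR/J(\xi)$ has first marginal $P_X$. That is, for almost every $x$,
\begin{equation}\label{eq:schr}
\varphi(x)=\text{const}-\log\int e^{\psi(y)-\gamma c(x,y)}\,dP_Y(y).
\end{equation}
The right side is continuous, so its variation can be computed on any dense set and is at most $\|\xi\|$. We may therefore take \eqref{eq:schr} to hold everywhere. It implies
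\[
\varphi(x)-\varphi(0)\ge\gamma\min_{y\in\Y}\{c(x,y)-c(0,y)\}.
\]
For the quadratic cost, $\|c\|_\infty=81$ and $c(\pm8,y)-c(0,y)=64\mp16y\ge48$. So $\varphi$ has variation at least $96\gamma$, which proves Part~1. For $c(x,y)=h(x)$, equation \eqref{eq:schr} says that $\varphi=\gamma h+\text{const}$. This has unbounded variation, so no such $\xi$ exists.
\end{proof}

\subsection{Proposition~\ref{prop:grow}}\label{app:grow}
\begin{proof}
Define $\vartheta_\ell$ and $U_\ell$ with the cap $b_\ell$. By \eqref{eq:series}, $U_\ell\le N_\ell^{2/5}D_\ell$, so (G) gives $\Pr(U_\ell>t)\le C_d\exp(-t^2N_\ell^{1/5})$. This is summable, and thus $U_\ell\to0$ almost surely. For any fixed $b$, Proposition~\ref{prop:approx} gives $\vartheta^*\le\vartheta_\ell\le\vartheta(b)+be^b\epsilon_\ell$ as soon as $b_\ell\ge b$. Since $\vartheta(b)\downarrow\vartheta^*$ as $b\to\infty$, it follows that $\vartheta_\ell\to\vartheta^*$. Hence $\hat\vartheta_\ell$ and $J(\hat\xi_\ell)$ tend to $\vartheta^*$ almost surely. Every accumulation point then lies in each of the closed sets $\{\xi\in\Upsilon:J(\xi)\le\vartheta^*+\delta\}$, $\delta>0$.
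\end{proof}

\subsection{Proposition~\ref{prop:lip}}\label{app:lip}
\begin{proof}
For a bounded measurable cost there are bounded measurable functions $\varphi$ and $\psi$ such that, for all $x$ and $y$,
\[
e^{-\varphi(x)}=\int e^{\psi(y')-\gamma c(x,y')}\,dP_Y(y'),\qquad
e^{-\psi(y)}=\int e^{\varphi(x')-\gamma c(x',y)}\,dP_X(x');
\]
see \citet[Section~4]{Nutz}. These equations show that $\varphi$ and $\psi$ are $\gamma K$-Lipschitz, and that $e^{\varphi+\psi}\,dR$ is a multiple of a coupling of $P_X$ and $P_Y$. Extend $\varphi$ by linear interpolation to the convex hull of $\X$. For $x\in\X$,
\[
\varphi(x)-P_X\varphi=\int_{\min\X}^{\max\X}\varphi'(t)\bigl(F_X(t)-1[x\le t]\bigr)\,dt.
\]
The factor in parentheses equals $g_{x'}$ with $x'=\max(\X\cap(-\infty,t])$. The same holds for $\psi$. Absorbing the signs of the derivatives into the moment functions gives $\xi\in\Upsilon$ with $z_\xi=\varphi+\psi-P_X\varphi-P_Y\psi$ and $\|\xi\|\le\gamma K(\diam\X+\diam\Y)$. The coupling property gives $R(e^{z_\xi}v)=0$ for all $v\in\Vb$, so $\xi\in\Sol^*$ by \eqref{eq:tangent}.
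\end{proof}

\end{document}
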